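# TIGHT BOUNDS ON SCHEDULE NERVOUSNESS FOR TOTAL COMPLETION TIME ON IDENTICAL MACHINES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ jobs are scheduled on $m\ge2$ identical machines to minimize total completion time, and that their processing times are revised one at a time. We determine, up to constant factors, how many jobs must change machines per revision, averaged over a worst-case sequence of revisions. For $n\ge8m$, keeping the schedule optimal takes $\Theta(\min\{\sqrt n,n/m\})$ reassignments. For $\epsilon>0$ below an absolute constant and $n\ge m/\sqrt\epsilon$, keeping it within a factor $1+\epsilon$ of optimal takes
$$\Theta\Big(\epsilon^{-1/4}\sqrt{\log\min\{m,1/\epsilon\}}\Big)$$
reassignments. The lower bounds hold even if all revisions are known in advance and the initial schedule is chosen freely. Deterministic online algorithms attain them. Corresponding tight bounds follow for total earliness and tardiness about an unrestrictive common due date.

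**Key Words and Phrases:** scheduling, sensitivity analysis, schedule nervousness, recourse, lower bounds.

---

When an estimate of a processing time is corrected, a new optimal schedule may be easy to compute but expensive to adopt. A job that changes machines takes its material and tooling with it. How many jobs have to move? Does it help to choose carefully among the optimal schedules, or to know the future corrections? How much is saved by accepting a small loss in cost?

Hall and Posner (2001) raise this concern under the name *schedule nervousness*. They ask which parts of an optimal schedule survive a change (their issue I7), and when one optimal schedule is more robust than another (issue I9). One of their examples is the common due date problem $1|d\ge\sum p_j|\sum(E_j+T_j)$. After one processing time changes, their Algorithm ETCHG restores optimality by moving as many as $n-1$ other jobs across the due date. They note that a similar analysis applies to $P2||\sum C_j$.

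This paper shows how far that disruption can be reduced. Both problems have exponentially many optimal schedules. Starting from a well chosen one, a single change can be absorbed by moving just one other job. However, no choice of schedules sustains this under repeated changes, where the correct order is $\sqrt n$ jobs per change. Our main results are this lower bound, its extension to $m$ machines and to near-optimal schedules, and a matching algorithm for near-optimal schedules.

The closest earlier work concerns the same objective with different measures of disruption. Epstein and Levin (2019) study optimal and near-optimal solutions under job arrivals. They bound the total *size* of the moved jobs relative to the size of the arriving job, which does not bound the number of jobs moved. Baram and Tamir (2014) find an optimal schedule with minimum transition cost after one modification of an instance. Bender *et al.* (2015) maintain a constant factor approximation on parallel machines at low reallocation cost. We know of no earlier tight bounds on the number of reassignments needed to keep the total completion time optimal, or within a factor $1+\epsilon$, over a sequence of changes.

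For makespan, the size-based measure is introduced by Sanders *et al.* (2009), and Deppert *et al.* (2026) show that it must be exponential in $1/\epsilon$. Kolen *et al.* (1994) count the assignments that a fixed list rule produces as one processing time varies. Gupta *et al.* (2022) study the related problem of maintaining low discrepancy with few changes of sign.

Our upper bounds borrow from data structures. The cyclic shift in Theorem 2 is the device behind rotated lists (Munro and Suwanda, 1980) and tiered vectors (Goodrich and Kloss, 1999). Section 4 combines it with the standard techniques of bucketing and periodic rebuilding.

Section 1 gives the model and a formula for the excess cost of a schedule. Section 2 shows how to maintain optimality. Section 3 proves the lower bounds. Section 4 presents the algorithm for near-optimal schedules. Section 5 treats the common due date problem, and Section 6 lists some open questions.

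## 1 Preliminaries

### 1.1 Notation

There are $n$ jobs with nonnegative integer processing times, or *lengths*, $p_1,\dots,p_n$, and $m\ge2$ identical machines. A *schedule* $\sigma$ assigns each job to a machine. Each machine processes its jobs shortest first, without idle time. The total completion time is $z(\sigma)$, and its minimum is $z^*$. We call $\sigma$ *$\epsilon$-optimal* if $z(\sigma)\le(1+\epsilon)z^*$.

We *rank* the jobs so that $p_{[1]}\ge\dots\ge p_{[n]}$, and set $p_{[n+1]}=0$. Ties are broken by index unless stated otherwise. Let $P_i$ be the set of jobs with ranks $1,\dots,i$, and let $P(x)=\{j\mid p_j>x\}$.

A *block* consists of the jobs with ranks $(q-1)m+1,\dots,qm$ for some $q$, where the last block may be incomplete. A block is *proper* if its jobs are on different machines. A list of jobs is *cyclic* if the machine index increases by one, modulo $m$, from each job to the next. A schedule is *round robin* if the entire ranking is cyclic.

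For a job set $J$, the vector $\chi(J)\in\mathbb Z^m$ gives the number of jobs of $J$ on each machine. We write $\mathbf 1$ for the all-ones vector, $x^+=\max\{x,0\}$, and $\|u\|=\frac12\sum_h|u_h|$. Thus, moving one job changes $\chi(J)$ by at most 1 in this norm. Logarithms have base 2, and all constants in asymptotic notation are absolute.

For a nonnegative integer vector $u$ with $\sum_hu_h=qm+r$, where $0\le r<m$, let
$$e(u)=\tfrac12\sum_h(u_h-q)(u_h-q-1),\qquad W(u)=\tfrac12\sum_h(u_h-q-r/m)^2 .$$
Neither value changes when an integer multiple of $\mathbf 1$ is added to $u$. The next result is a quantitative form of the classical optimality condition (Conway *et al.*, 1967). It holds however ties are broken.

**Lemma 1** *The following statements hold.*

i. $z^*=\sum_i\lceil i/m\rceil p_{[i]}\ge\frac1{2m}\int_0^\infty|P(x)|^2\,dx$.

ii. $z(\sigma)-z^*=\int_0^\infty e(\chi(P(x)))\,dx=\sum_i(p_{[i]}-p_{[i+1]})\,e(\chi(P_i))$. *In particular, $\sigma$ is optimal if all blocks are proper.*

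iii. $\sum_h(q-u_h)^+\le e(u)\le W(u)\le e(u)+m/8$.

*Proof.* The $k$th longest job on a machine contributes to $k$ completion times. Hence, $z(\sigma)=\int_0^\infty f(\chi(P(x)))\,dx$, where
$$f(u)=\tfrac12\sum_hu_h(u_h+1)\ge\Big(\sum_hu_h\Big)^2\Big/(2m).$$
The difference $f(u)-e(u)$ depends only on $\sum_hu_h$. Also, $e\ge0$, and $e(\chi(P_i))=0$ for every $i$ when all blocks are proper. This proves parts i and ii. Part iii follows from $k(k-1)/2\ge(-k)^+$ for integer $k$, and from $W(u)-e(u)=r(m-r)/(2m)$. $\square$

### 1.2 From One Change to Many

A *change sequence* is a sequence of instances $p^0,\dots,p^T$, where $T\ge1$ and consecutive instances differ in the length of one job. A *response* is a sequence of schedules $\sigma^0,\dots,\sigma^T$. The response is $\epsilon$-optimal if each $\sigma^t$ is $\epsilon$-optimal for $p^t$.

A *reassignment* at time $t$ occurs for each job whose machine differs in $\sigma^{t-1}$ and $\sigma^t$. The *nervousness* of a response is its total number of reassignments divided by $T$. Shifts in start times are not counted, and there is no charge for choosing $\sigma^0$. An *online* algorithm chooses $\sigma^t$ using only $p^0,\dots,p^t$.

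### 1.3 Overview of Results

Table 1 lists the bounds, where $\epsilon_0>0$ is an absolute constant. Each upper bound is achieved by a deterministic online algorithm on every change sequence. Each lower bound holds for every response of the stated quality to one explicit change sequence. Therefore, neither foresight nor additional computation can improve it.

| Problem | Range | Nervousness | Lower | Upper |
|---|---|---|---|---|
| Completion time, optimal | $n\ge8m$ | $\Theta(\min\{\sqrt n,n/m\})$ | Thm 3 | Thm 2 |
| Completion time, $\epsilon$-optimal | $0<\epsilon\le\epsilon_0$, $n\ge m/\sqrt\epsilon$ | $\Theta(\epsilon^{-1/4}\sqrt{\log\min\{m,1/\epsilon\}})$ | Thm 4 | Thm 5 |
| Two machines or common due date, $\epsilon$-optimal | $0\le\epsilon\le\epsilon_0$, $n\ge16$ | $\Theta(\min\{\sqrt n,\epsilon^{-1/4}\})$ | Thm 6 | Thm 6 |

Table 1: Reassignments per Change.

## 2 Maintaining an Optimal Schedule

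We first show that one round of changes causes little disruption.

**Theorem 1** *Suppose that the current schedule is round robin and that $\mu$ lengths change simultaneously. Then, some new optimal schedule reassigns at most $\mu$ of the unchanged jobs.*

*Proof.* The unchanged jobs keep their relative order. For each new block that contains unchanged jobs, take the smallest interval of old ranks that contains them. These intervals are disjoint.

If such an interval contains the old ranks of $c$ changed jobs, then it has at most $m+c$ ranks. The unchanged jobs in its first $m$ ranks are on different machines, and we leave them there. We put the remaining jobs of the new block on distinct unused machines. The block is now proper, and at most $c$ of its unchanged jobs have moved. Summing over the blocks proves the result. $\square$

The new schedule need not be round robin, so Theorem 1 cannot be applied repeatedly. The following algorithm maintains a weaker property. We add dummy jobs of length zero, ranked last, to fill its final group.

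**Algorithm ROTATE**

0. Let $b=m\lceil\sqrt n/m\rceil$. Divide the ranks into consecutive groups of size $b$. Start from a round robin schedule.
1. After a change, each group loses at most one job and gains equally many. Assign the entering job to the machine of the leaving job.
2. If $m\le\sqrt n$, then reassign the old group and the new group of the changed job so that each is cyclic.

**Theorem 2** *For $n\ge m$, Algorithm ROTATE maintains an optimal schedule with at most $5\min\{\sqrt n,n/m\}$ reassignments after every change.*

*Proof.* If $m>\sqrt n$, then the groups are the blocks. Step 1 keeps them proper and moves at most $\lceil n/m\rceil$ jobs.

If $m\le\sqrt n$, then $\sqrt n\le b\le2\sqrt n$. A group strictly between the two groups of Step 2 loses a job at one end and gains a job at the other. Since $m$ divides $b$, it remains cyclic after Step 1. Thus, all groups remain cyclic, and all blocks are proper. At most $2b+n/b\le5\sqrt n$ jobs move. $\square$

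## 3 Lower Bounds

The idea is as follows. When a very long job is shortened to zero, every block boundary slides past one job. To follow the boundaries without reassignments, a schedule must keep jobs whose ranks differ by a multiple of $m$ on the same machine. Inserting one job in the middle of a stretch of jobs changes which pairs these are, and no assignment suits both pairings. The response must therefore either rewrite much of the stretch after the insertion, or make a repair whenever the boundaries slide. We use many stretches at once, and make the argument tolerate errors.

### 3.1 The Change Sequence

A *gadget* has positive integer parameters $(Y,w,g)$, where $2w\le m$. It contains $2(Y+2)m\le6Ym$ jobs, which are numbered
$$-(Y+2)m+1,\ \dots,\ (Y+2)m .$$
Its last $w$ jobs are called *movers*.

The initial instance contains, in rank order:

- $m$ *anchor* jobs;
- $m$ *shift* jobs;
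- several gadgets, one after another, each in numerical order;
- any number of jobs of length zero.

Each gadget job is longer than the next gadget job by the value $g$ of its own gadget. The last job of the last gadget has length $g$. The anchor and shift jobs have the same length as the first gadget job.

We use two kinds of changes. A *sweep* sets the lengths of the shift jobs to zero one at a time, and then restores them one at a time. It consists of $2m$ changes. For $0\le s\le m$, *stage* $s$ of a sweep is the time at which exactly $s$ of its changes have been made.

A *switch* turns a gadget on or off, and consists of $w$ changes. Initially, every gadget is off. When a gadget is on, its movers have the length of its job 0, and we rank them immediately after that job. Turning it off restores their lengths.

Let $Z$ be any positive common multiple of the numbers $2Y$ over all gadgets. The change sequence contains $Z$ sweeps. A gadget with parameter $Y$ is switched after sweeps $Y,2Y,\dots,Z$. Thus,
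$$T=Z\Big(2m+\sum_{\text{gadgets}}w/Y\Big).\tag{1}$$
Since $Z$ can be arbitrarily large, the bounds below are not caused by a start-up effect.

### 3.2 Analysis of One Gadget

Fix any response, and write $\chi_t$ for $\chi$ under $\sigma^t$. Consider a job $i$ of a gadget that is not a mover. At stage $s$, its rank is congruent modulo $m$ to
$$\begin{cases}i+w-s,&\text{if the gadget is on and }i\ge1\\ i-s,&\text{otherwise.}\end{cases}\tag{2}$$

Call job $i$ *regular* if $i\le-w$ or $1\le i\le(Y+2)m-2w$. In this case, jobs $i,\dots,i+w$ have consecutive ranks at every stage, and their lengths decrease in steps of $g$.

A *checkpoint* is a pair $(t,i)$, where $t$ is a stage of some sweep and $i$ is a regular job whose rank at time $t$ is a multiple $qm$ of $m$. Its *defect* is $\|\chi_t(P_{qm})-q\mathbf 1\|$. The checkpoint is *bad* if its defect is at least $w/20$.

We first show that bad checkpoints are costly.

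**Lemma 2** *At any stage $t$, the excess $z(\sigma^t)-z^*$ is at least the sum of $gw^2/800$ over the bad checkpoints at time $t$, where each checkpoint uses the parameters of its own gadget.*

*Proof.* Consider a bad checkpoint with rank $qm$, and let $u=\chi_t(P_{qm})$. Its defect equals $\sum_h(q-u_h)^+$. Adding one job decreases this sum by at most 1. From Lemma 1.iii,
$$e(\chi_t(P_{qm+l}))\ge(w/20-l)^+,\qquad l=0,\dots,w-1 .$$
Each of these terms has coefficient $g$ in Lemma 1.ii. Their total contribution is at least $g\int_0^{w/20}(w/20-x)\,dx=gw^2/800$. Different checkpoints at time $t$ use different terms. $\square$

The next result is the central step. It shows that avoiding bad checkpoints takes many reassignments.

**Lemma 3** *If a gadget has $\beta$ bad checkpoints over the whole change sequence, then its jobs undergo at least $Zm/24-\beta/(2Y)$ reassignments.*

*Proof.* Divide the sweeps into $Z/(2Y)$ *periods*. Each consists of $Y$ sweeps with the gadget off, followed by $Y$ sweeps with it on. Fix a period. Let $\rho$ be the number of reassignments of the gadget's jobs from the start of its first sweep to the end of its last sweep. Among these, let $\rho(t,t')$ count those at times in $(t,t']$, and let $\rho(J)$ count those of jobs in $J$.

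A *test* is an integer triple $(y,s,k)$, where $1\le y,k\le Y$ and $0\le s\le m-w$. There are at least $Y^2m/2$ tests.

For a given test, let $t_1,t_2$ be stages $s,s+w$ of the $y$th sweep with the gadget off. Let $t_3,t_4$ be the same stages of the $y$th sweep with it on. Set $a=s-(k+1)m$ and $b=s+km$. Using intervals of job numbers, define
$$A=(a,a+w],\qquad B=(b,b+w],\qquad B'=(b-w,b].$$
From (2) and $2w\le m$, the following nine pairs are checkpoints:
$$\begin{array}{ll}(t_1,a),\ (t_1,b);&(t_2,a+w),\ (t_2,b+w);\\(t_3,a),\ (t_3,b-w),\ (t_3,b-w+m);\quad&(t_4,a+w),\ (t_4,b).\end{array}$$
Call the test *good* if none of them is bad. We derive three inequalities for a good test.

First, let $Q=(a+w,b]$. The two checkpoints at $t_1$ delimit the set $A\cup Q$, and those at $t_2$ delimit $Q\cup B$. Hence, $\chi_{t_1}(A\cup Q)$ and $\chi_{t_2}(Q\cup B)$ are each within $w/10$ of $(2k+1)\mathbf 1$. Since $\|\chi_{t_1}(Q)-\chi_{t_2}(Q)\|\le\rho(t_1,t_2)$,
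$$\|\chi_{t_1}(A)-\chi_{t_2}(B)\|\le w/5+\rho(t_1,t_2).\tag{3}$$

Second, let $Q'$ consist of $(a+w,b-w]$ and the movers. The first two checkpoints at $t_3$ delimit $A\cup Q'$, and those at $t_4$ delimit $Q'\cup B'$. Both sets again have $(2k+1)m$ jobs. Therefore,
$$\|\chi_{t_3}(A)-\chi_{t_4}(B')\|\le w/5+\rho(t_3,t_4).\tag{4}$$

Third, the last two checkpoints at $t_3$ delimit a block that contains the disjoint sets $B$ and $B'$. Its count vector $v$ satisfies $\sum_h(v_h-1)^+=\|v-\mathbf 1\|\le w/10$. On each machine $h$, the smaller of the counts of $B$ and $B'$ is at most $(v_h-1)^+$. Consequently,
$$\|\chi_{t_3}(B)-\chi_{t_3}(B')\|=w-\sum_h\min\{\chi_{t_3}(B)_h,\chi_{t_3}(B')_h\}\ge9w/10.\tag{5}$$

Now, apply the triangle inequality along the chain
$$\chi_{t_3}(B),\ \ \chi_{t_2}(B),\ \ \chi_{t_1}(A),\ \ \chi_{t_3}(A),\ \ \chi_{t_4}(B'),\ \ \chi_{t_3}(B').$$
The first, third and fifth steps have norms at most $\rho(B)$, $\rho(A)$ and $\rho(B')$. From (3)–(5), every good test satisfies
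$$\rho(t_1,t_2)+\rho(t_3,t_4)+\rho(A\cup B\cup B')\ge w/2.\tag{6}$$

We sum (6) over the good tests. A given reassignment is counted in the first two terms for at most $wY$ tests, because its time determines $y$ and leaves at most $w$ choices for $s$. It is counted in the third term for at most $2wY$ tests. Indeed, its job leaves at most $w$ choices for $a$ if its number is nonpositive, and at most $2w$ choices for $b$ otherwise. Each of $a$ and $b$ determines $(s,k)$.

Finally, a checkpoint belongs to at most three tests. Its time determines $y$ and the state of the gadget. The sign of its job then leaves at most three places in the list of nine, and each place determines $(s,k)$. If the period has $\beta'$ bad checkpoints, it follows that
$$3wY\rho\ge\frac w2\Big(\frac{Y^2m}{2}-3\beta'\Big).$$
Thus, $\rho\ge Ym/12-\beta'/(2Y)$. Summing over the periods completes the proof. $\square$

### 3.3 Combining the Gadgets

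A sweep acts on all gadgets simultaneously. We exploit this by using gadgets of several sizes.

Choose positive integers $G,S,Y_0,w_0$ with $2^Sw_0\le m$. For $\ell=0,\dots,S-1$, *level* $\ell$ consists of $G$ gadgets with parameters
$$Y_\ell=2^\ell Y_0,\qquad w_\ell=2^\ell w_0,\qquad g_\ell=8^{S-1-\ell}.$$
The levels appear in the ranking in increasing order of $\ell$. The quantities $R=mY_\ell/w_\ell$ and $\Gamma=Y_\ell^3g_\ell$ do not depend on $\ell$. Every job of level $\ell$ has rank at most
$$2m+6Gm(2Y_\ell-Y_0)\le12GY_\ell m.\tag{7}$$

**Lemma 4** *If $\epsilon\ge0$ and $\epsilon G^2R^2\le10^{-8}$, then every $\epsilon$-optimal response to this change sequence has nervousness at least $\min\{GS,R\}/90$.*

*Proof.* Level $\ell$ has at most $6GY_\ell m$ jobs. Each has length at most $\sum_{k\ge\ell}6GY_kmg_k\le8GY_\ell mg_\ell$. From (7) and Lemma 1.i, this level contributes at most $576G^3m^2\Gamma$ to $z^*$. The anchor and shift jobs contribute at most $3m\cdot8GY_0mg_0\le24G^3m^2\Gamma$. Hence, at every stage,
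$$z^*\le600SG^3m^2\Gamma .$$

From Lemma 2, a bad checkpoint in level $\ell$ accounts for an excess of at least $\Gamma m^2/(800R^2Y_\ell)$. Therefore, at any stage, the sum of $1/Y$ over the bad checkpoints is at most
$$480000\,\epsilon G^2R^2\cdot GS\le GS/200 .$$
There are $Z(m+1)\le2Zm$ stages. Summing Lemma 3 over the $GS$ gadgets gives at least
$$ZmGS(1/24-1/200)\ge ZmGS/30$$
reassignments. From (1), $T=Zm(2+GS/R)$. Dividing by $T$ proves the result. $\square$

One level is enough to show that ROTATE is best possible up to a constant factor.

**Theorem 3** *For $m\ge2$ and $n\ge8m$, there is a change sequence on $n$ jobs for which every optimal response has nervousness $\Omega(\min\{\sqrt n,n/m\})$.*

*Proof.* Let $S=w_0=1$, $G=\lceil\min\{\sqrt n,n/m\}/16\rceil$ and $Y_0=\lceil G/m\rceil$. Then, $G\le R\le\max\{m,2G\}$, and the construction needs at most $2m+6GR\le8GR$ jobs.

If $G=1$, then $8GR=8m\le n$. Otherwise, $G\le\min\{\sqrt n,n/m\}/8$, and again $8GR\le n$. Lemma 4 with $\epsilon=0$ gives nervousness at least $G/90$. $\square$

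For near-optimal schedules, the additional levels strengthen the bound.

**Theorem 4** *There is an absolute constant $\epsilon_0>0$ with the following property. For $m\ge2$, $0<\epsilon\le\epsilon_0$ and $n\ge m/\sqrt\epsilon$, there is a change sequence on $n$ jobs for which every $\epsilon$-optimal response has nervousness*
$$\Omega\Big(\epsilon^{-1/4}\sqrt{\log\min\{m,1/\epsilon\}}\Big).$$

*Proof.* Let
$$S=\big\lfloor\log\min\{m,\epsilon^{-1/8}\}\big\rfloor,\qquad G=\Big\lfloor\frac{\epsilon^{-1/4}}{200\sqrt S}\Big\rfloor .$$
Since $S\le\log(1/\epsilon)$, we can choose $\epsilon_0\le400^{-4}$, independently of $m$, so that $S,G\ge1$ and
$$GS\ge\epsilon^{-1/4}\sqrt S/400\ge\epsilon^{-1/8}\ge2^S .$$

If $m\le GS$, then take $w_0=1$ and $Y_0=\lceil GS/m\rceil$. Otherwise, take $Y_0=1$ and $w_0=\lfloor m/(GS)\rfloor$. In both cases, $2^Sw_0\le m$ and $GS\le R\le2GS$. Thus,
$$\epsilon G^2R^2\le4\epsilon G^4S^2\le4/200^4<10^{-8}.$$
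From (7), the number of jobs needed is at most $12GRw_{S-1}\le12G^2Sm\le m/\sqrt\epsilon$.

Lemma 4 gives nervousness at least $GS/90$. The result follows because $S\ge\frac1{16}\log\min\{m,1/\epsilon\}$. $\square$

## 4 Maintaining a Near-Optimal Schedule

This section shows that Theorem 4 is tight, including its logarithmic factor. We first describe a procedure that keeps one set of jobs approximately sorted. Then, we combine several copies of it. Both parts use positive integer parameters $K$ and $R$, which are chosen in Section 4.2.

### 4.1 A Procedure for One Set of Jobs

A *module* assigns a set $J$ of jobs to the machines, subject to insertions and deletions. The *key* of job $j$ is $(p_j,j)$, and keys are ordered as in the ranking. The module maintains the following objects.

- The possible keys are partitioned into intervals. The jobs with keys in one interval form a *bucket*, which may be empty.
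- The jobs form a *list* in which the buckets appear in key order. The order within a bucket is arbitrary.
- Consecutive buckets are grouped into *segments*.
- Each job has a *label*, which is a machine index. Within a segment, the labels increase by one, modulo $m$, along the list.

*List blocks* are defined like blocks, but by list position instead of rank. The assignment satisfies the following condition.

$(*)$ Every list block is proper. If label $h$ occurs in a list block, then one job of that block with label $h$ is on machine $h$.

In a list block that lies within one segment, the labels are distinct, so every job is on the machine given by its label.

**Lemma 5** *Suppose that a step inserts, deletes, repositions or relabels $\tau$ jobs, and that every other job keeps its label and moves by at most one list position. If there are at most $\kappa$ segments before and after the step, then $(*)$ can be restored with $O(\tau+\kappa)$ reassignments.*

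*Proof.* We first show that a job with label $h$ can be removed from a list block, or added to an incomplete one, while moving at most one other job.

- If a removed job frees machine $h$ and another job of the block has label $h$, then move one such job to machine $h$.
- If a job is added and label $h$ is already present, then put it on a free machine.
- If a job is added and label $h$ is absent, then put it on machine $h$, and move any occupant to a free machine.

Each of these operations preserves $(*)$.

Call a list block *plain* if it meets at most one segment before the step and at most one segment afterwards. At most $2\kappa$ list blocks are not plain. We update them by the operations above, performing removals first. Each of the $\tau$ jobs needs at most one removal and one addition. Apart from these, at most two jobs leave a list block and at most two enter it.

We assign the plain blocks by their labels. A job in a plain block then moves only if it is one of the $\tau$ jobs, or has just left a block that is not plain. The total is $O(\tau+\kappa)$. $\square$

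**Procedure BUCKET**

1. *Rebuilding, given a number $V\ge0$.* Set $n_0=|J|$ and $c=\max\{1,\lceil n_0/K\rceil\}$. Sort the list, and cut the keys after every $c$th job. If $c>1$, then also cut them at the lengths $V/K,2V/K,\dots,V$. Form segments of $R$ buckets, where the last may have fewer. Label the list cyclically, and assign the jobs by their labels.
2. *Operation on a job $j$ that precedes, or follows, all other jobs of $J$ in key order.* To insert $j$, put it at that end of the list, with a label that continues its segment. To delete $j$, exchange its position and label with those of the job at that end, which is in the same bucket. Then, remove $j$.
3. *Any other operation.* To insert $j$, put it last in its bucket. In each later nonempty bucket of that segment, move the first job to the end. To delete $j$, fill its position with the last job of its bucket, unless $j$ is itself last. In each later nonempty bucket of that segment, move the last job to the front. In either case, relabel the segment cyclically, keeping the label of its first position if it had one.
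4. *Splitting.* If a bucket reaches $2c$ jobs, then sort it, leaving the labels attached to their positions, and cut it into two buckets of $c$ jobs. If a segment reaches $2R$ buckets, then cut it into two segments of $R$ buckets.

After each of Steps 2–4, we restore $(*)$ by Lemma 5.

In our application, a change causes at most one deletion and one insertion in each module. A module *counts* every change that causes an operation in it, and may count other changes too. It is built by Step 1 at time 0. It is rebuilt at the end of a change whenever it has counted more than $n_0/4$ changes since Step 1 was last performed.

Let $X(J)$ denote the excess of the module's cost over the optimal cost, when $J$ is treated as an instance by itself.

**Lemma 6** *Procedure BUCKET has the following properties.*

i. *Its reassignments after time 0 are covered by charging $O(1+\min\{n_0,K\}/R)$ to each counted change, and an additional $O(R)$ to each use of Step 3.*

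ii. *At time 0 and at the end of every change, if all lengths in $J$ are at most $V$, then $X(J)\le2|J|^2V/(mK^2)$.*

*Proof.* For part i, Step 1 creates $O(1+\min\{n_0,K\})$ buckets, each with at most $c$ jobs. A bucket splits only after $c$ insertions into it, and at most $n_0/4+1$ insertions occur between rebuilds. A segment splits only after $R$ bucket splits within it. Hence, there are always $\kappa=O(1+\min\{n_0,K\}/R)$ segments.

Lemma 5 applies to Step 2 with $\tau\le2$. It applies to Step 3 with $\tau=O(R)$. This is because the jobs of the segment that are not explicitly moved keep their positions and labels, while later segments shift by one position. It applies to Step 4 with $\tau\le2c$, and we charge the resulting $O(c)$ term to the $c$ insertions that caused the split. A rebuild after $a>n_0/4$ counted changes moves at most $n_0+a<5a$ jobs. This proves part i.

For part ii, process the jobs on each machine in reverse list order. This costs at least as much as processing them shortest first. Since the list blocks are proper, its cost is
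$$\sum_{q\ge0}(\text{total length of the jobs after list position }qm).$$
From Lemma 1.i, the optimal cost is the same expression for the sorted list. If $c=1$, then the list is sorted, and $X(J)=0$.

Suppose that $c>1$. For each $q\ge1$, the two sets of jobs after position $qm$ differ only within one bucket. That bucket has at most $2c-1$ jobs, so the sets differ by at most $c-1\le n_0/K$ exchanges. Each exchange alters the total length by at most $V/K$. Therefore,
$$X(J)\le\frac{|J|}{m}\cdot\frac{n_0}{K}\cdot\frac VK .$$
The rebuilding rule ensures that $|J|\ge3n_0/4$, which completes the proof. $\square$

### 4.2 The Complete Algorithm

We divide the long jobs by rank and the remaining jobs by length.

**Algorithm LEVELS**

0. Let $K$ be the smallest power of two with $K\ge10/\sqrt\epsilon$, and let $R=\lceil\sqrt{K\log\min\{m,K\}}\,\rceil$. If necessary, add dummy jobs of length zero so that $n\ge mK$.
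1. The *head* consists of the first $mK$ ranks. Keep its first block proper as in Step 1 of ROTATE. For $s=0,\dots,\log K-1$, let $i_s=2^sm$, and keep the jobs with ranks in $(i_s,2i_s]$ in a module $H_s$. This module counts every change. Whenever it is built or rebuilt, use $V=V_s=p_{[\lceil3i_s/4\rceil]}$.
2. The other jobs form the *tail*. For $k\ge0$, keep the tail jobs with lengths in $[2^k,2^{k+1})$ in a module $L_k$, with $V=2^{k+1}$. This module counts only the changes that cause an operation in it. Tail jobs of length zero stay on their current machines.
3. When a length changes, first delete that job. Next, transfer the unchanged jobs whose ranks cross one of the boundaries $m,2m,4m,\dots,mK$. Then, insert the changed job with its new length.

**Theorem 5** *For all $n$, $m\ge2$ and $0<\epsilon\le1/2$, Algorithm LEVELS gives an $\epsilon$-optimal response to every change sequence, with nervousness*
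$$O\Big(\epsilon^{-1/4}\sqrt{\log\min\{m,1/\epsilon\}}\Big).$$

*Proof.* We first count reassignments. A change causes at most one deletion and one insertion in each head module, and the same is true of the tail as a whole. A transferred job is first or last in key order in any module that it leaves or enters. Thus, only the two operations on the changed job can use Step 3 of BUCKET. From Lemma 6.i, the charge per change is
$$O\Big(R+K/R+\sum_{s=0}^{\log K-1}\big(1+\min\{2^sm,K\}/R\big)\Big).$$
The values $2^sm$ that are less than $K$ sum to less than $2K$. At most $\log\min\{m,K\}$ other values of $s$ occur. The charge is therefore
$$O\big(R+\log K+(K/R)\log\min\{m,K\}\big)=O(R),$$
which is the stated bound.

Next, we bound the excess within the modules. Since $H_s$ was last built, at most $\lfloor i_s/4\rfloor$ lengths have changed. Hence, in the current ranking,
$$p_{[i_s]}\le V_s\le p_{[\lceil i_s/2\rceil]}.$$
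The first inequality shows that Lemma 6.ii applies. The second shows that $i_s\le2|P(x)|$ whenever $x<V_s$. From Lemma 1.i,
$$\sum_si_s^2V_s=\int_0^\infty\sum_{s:V_s>x}i_s^2\,dx\le\frac{16}3\int_0^\infty|P(x)|^2dx\le11mz^*.$$
For the tail,
$$\sum_k|L_k|^22^{k+1}\le4\sum_k\int_{2^{k-1}}^{2^k}|P(x)|^2dx\le8mz^*.$$
Lemma 6.ii now gives
$$\sum_sX(H_s)\le22z^*/K^2,\qquad\sum_kX(L_k)\le16z^*/K^2.\tag{8}$$

It remains to combine the modules. The first block and each $H_s$ place equally many jobs on every machine. Let $v=p_{[mK]}$, and consider a threshold $x>0$.

*Case 1. $P(x)$ contains no tail job.* If $P(x)$ lies within the first block, then $e(\chi(P(x)))=0$. Otherwise, $e(\chi(P(x)))=e(\chi(P(x)\cap H_s))$, where $H_s$ is the last module that meets $P(x)$.

*Case 2. $P(x)$ contains a tail job.* Then, $x<v$. The set $P(x)$ consists of the head, some number $D\le\log(v/x)+2$ of complete nonempty tail modules, and part of at most one further tail module. Let $u$ be the count vector of that part. In a complete module, each machine count is within 1 of the mean. From Lemma 1.iii and $(a+b)^2\le2a^2+2b^2$,
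$$e(\chi(P(x)))\le W(\chi(P(x)))\le2W(u)+mD^2\le2e(u)+m(D^2+1/4).$$

We integrate over $x$, applying Lemma 1.ii to the whole instance and to each module. Since $\int_0^v[(\log(v/x)+2)^2+1/4]\,dx\le15v$,
$$z(\sigma)-z^*\le\sum_sX(H_s)+2\sum_kX(L_k)+15mv .$$
Lemma 1.i gives $z^*\ge vmK^2/2$. Together with (8), this implies that $z(\sigma)-z^*\le84z^*/K^2\le\epsilon z^*$. $\square$

## 5 The Common Due Date Problem

We return to $1|d\ge\sum p_j|\sum(E_j+T_j)$, where the total deviation of the completion times from $d$ is minimized. We assume that $d\ge\sum p_j$ throughout the change sequence.

Schedules have the standard form used by Kanet (1981). The *early* jobs are processed longest first and end at $d$. The *tardy* jobs start at $d$ and are processed shortest first. There is no idle time between jobs. A reassignment is now a move between the early and tardy sets. Kanet shows that it is optimal to make the jobs of odd rank early and those of even rank tardy.

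If $a(x)$ early jobs and $b(x)$ tardy jobs are longer than $x$, then the cost is
$$\int_0^\infty\tfrac12\big[a(x)(a(x)-1)+b(x)(b(x)+1)\big]dx.\tag{9}$$
In the next result, $\epsilon^{-1/4}=\infty$ when $\epsilon=0$.

**Theorem 6** *Let $n\ge16$ and $0\le\epsilon\le\epsilon_0$. Consider either $P2||\sum C_j$ or the common due date problem with schedules in standard form. An online algorithm gives $\epsilon$-optimal responses with nervousness $O(\min\{\sqrt n,\epsilon^{-1/4}\})$. For some change sequence, every $\epsilon$-optimal response has nervousness $\Omega(\min\{\sqrt n,\epsilon^{-1/4}\})$.*

*Proof.* For two machines, the upper bound follows from Theorems 2 and 5. For the lower bound, take $S=w_0=1$, $G=\lceil\min\{\sqrt n,\epsilon^{-1/4}\}/400\rceil$ and $Y_0=\lceil G/2\rceil$ in Section 3.3. Then, $G\le R\le2G$, and at most $16G^2\le n$ jobs are needed. Since $\epsilon\le400^{-4}$, we have $\epsilon G^2R^2\le4/200^4$. Lemma 4 gives nervousness at least $G/90$.

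Now, consider a common due date schedule. Put its early jobs on machine 1. Put its tardy jobs on machine 2, together with an additional job $j^*$ that is at least as long as all others. Comparing (9) with the function $f$ in the proof of Lemma 1 shows that the two-machine cost exceeds (9) by the total length of all jobs, including $j^*$.

Because the machines are symmetric, the optimal costs differ by the same amount. Thus, an $\epsilon$-optimal common due date schedule gives an $\epsilon$-optimal two-machine schedule. Taking $j^*$ to be an anchor job, whose length never changes, transfers the lower bound.

For the upper bound, always make the job of rank 1 early. Run the two-machine algorithm on the instance in which that job's length is replaced by zero. Make every other job early or tardy according as it is on machine 1 or 2. From (9), the two costs are equal. The optimal costs are also equal, because the job of rank 1 is early in Kanet's schedule. Each change causes at most two changes in the two-machine instance, and at most two additional reassignments. $\square$

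**Remark 1** Adding $j^*$ to Kanet's schedule gives a round robin schedule, and the proof of Theorem 1 leaves $j^*$ in place. Hence, after a single change, at most one unchanged job needs to cross the due date, compared with as many as $n-1$ in ETCHG. Theorem 6 shows that under repeated changes, the worst case can be reduced only to order $\sqrt n$ if optimality is required.

## 6 Concluding Remarks

For the problems studied here, choosing among optimal schedules reduces nervousness substantially, but only to a definite limit. Knowledge of future changes improves the worst case by at most a constant factor. For near-optimal schedules and sufficiently many jobs, the limit has order $\epsilon^{-1/4}$ on a fixed number of machines, and order $\epsilon^{-1/4}\sqrt{\log(1/\epsilon)}$ when the number of machines is unrestricted.

Several questions remain. Theorem 2 bounds the reassignments after every change, whereas Theorem 5 bounds only their average. It would be useful to know whether the bound of Theorem 5 can be met at every change. For growing $m$, we have not determined the tight order for near-optimal schedules when $n<m/\sqrt\epsilon$. Our constants are not optimized, and $\epsilon_0$ is very small. Finally, the algorithms rely on positional weights that increase once every $m$ ranks. Uniform machines, and unequal earliness and tardiness penalties, do not generally have this structure and may lead to different exponents.

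## References

Baram, G. and T. Tamir. 2014. Reoptimization of the Minimum Total Flow-Time Scheduling Problem. *Sustainable Computing: Informatics and Systems* **4**, 241–251.

Bender, M.A., M. Farach-Colton, S.P. Fekete, J.T. Fineman and S. Gilbert. 2015. Cost-Oblivious Reallocation for Scheduling and Planning. *Proceedings of the 27th ACM Symposium on Parallelism in Algorithms and Architectures*, 143–154.

Conway, R.W., W.L. Maxwell and L.W. Miller. 1967. *Theory of Scheduling*. Addison-Wesley, Reading, MA.

Deppert, M.A., D. Fischer, C. Mathwieser and J. Verschae. 2026. An Exponential Lower Bound on the Migration Factor for Online Makespan Scheduling. arXiv:2612.11324.

Epstein, L. and A. Levin. 2019. Robust Algorithms for Total Completion Time. *Discrete Optimization* **33**, 70–86.

Goodrich, M.T. and J.G. Kloss II. 1999. Tiered Vectors: Efficient Dynamic Arrays for Rank-Based Sequences. *Proceedings of the 6th Workshop on Algorithms and Data Structures*, 205–216.

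Gupta, A., V. Gurunathan, R. Krishnaswamy, A. Kumar and S. Singla. 2022. Online Discrepancy with Recourse for Vectors and Graphs. *Proceedings of the ACM-SIAM Symposium on Discrete Algorithms*. arXiv:2111.06308.

Hall, N.G. and M.E. Posner. 2001. Sensitivity Analysis for Scheduling Problems. Manuscript, The Ohio State University. Later published in *Journal of Scheduling* **7** (2004), 49–83.

Kanet, J.J. 1981. Minimizing the Average Deviation of Job Completion Times About a Common Due Date. *Naval Research Logistics Quarterly* **28**, 643–651.

Kolen, A.W.J., A.H.G. Rinnooy Kan, C.P.M. van Hoesel and A.P.M. Wagelmans. 1994. Sensitivity Analysis of List Scheduling Heuristics. *Discrete Applied Mathematics* **55**, 145–162.

Munro, J.I. and H. Suwanda. 1980. Implicit Data Structures for Fast Search and Update. *Journal of Computer and System Sciences* **21**, 236–250.

Sanders, P., N. Sivadasan and M. Skutella. 2009. Online Scheduling with Bounded Migration. *Mathematics of Operations Research* **34**, 481–498.
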